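# A Short Proof That a Single Stepsize Suffices for Unprojected Linear TD(0)

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider unprojected linear TD(0) along one trajectory of a finite, irreducible, aperiodic Markov reward process with full-column-rank features. Lee and Orabona (2026) proved that a sufficiently small stepsize $\eta_t\propto 1/(\tau_{\rm mix}\sqrt t\log t)$ gives three guarantees with high probability: bounded iterates, a robust $\widetilde{\mathcal O}(\tau_{\rm mix}/\sqrt T)$ rate for the Polyak–Ruppert average, and a fast $\widetilde{\mathcal O}(\tau_{\rm mix}^2/(\omega T))$ rate for the same average. Here $\tau_{\rm mix}$ is the mixing time and $\omega$ is the curvature.

We derive all three from one inequality for the logarithm of the norm of an augmented iterate. The proof applies the scalar Azuma–Hoeffding inequality once and needs no bootstrap induction, localization, or union bound. Its constants are no larger than the original ones. It covers every deterministic, positive, non-increasing, square-summable stepsize sequence, although the constants grow exponentially when the stepsizes are large.

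## 1. Introduction

Temporal-difference (TD) learning estimates the value of a policy from a stream of correlated transitions. Without a projection, its high-probability analysis faces a circularity. Concentration inequalities ask for bounded noise, while the TD noise grows with the iterate that one is trying to bound.

**Robust and fast rates.** A *robust* rate has no explicit dependence on the curvature $\omega$ and decays as $1/\sqrt T$. A *fast* rate decays as $1/(\omega T)$. Lee and Orabona (2026) obtained both with one stepsize schedule that does not involve $\omega$. They resolve the circularity by induction: assume that past iterates lie in a ball, control the Markov noise through iterate-dependent Poisson equations, and choose the stepsize small enough to recover the same ball. Their fast rate then requires further estimates for vector-valued noise sums.

**Our approach: one logarithmic potential.** Two observations remove both the induction and the further estimates.

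- For a linear recursion $x_{t+1}=x_t+\eta_tB(Z_t)x_t$, the increment of $\log\|x_t\|$ depends on $x_t$ only through the unit vector $x_t/\|x_t\|$. The noise in this potential is therefore bounded on every trajectory.
- The TD error, the accumulated TD noise, and a constant coordinate together satisfy such a recursion, with a mean matrix whose quadratic form is nonpositive. One norm bound thus controls both the iterate and the noise sum that governs the fast rate.

Section 6 contains the complete proof, which uses only the two elementary lemmas of Section 3.

## 2. Related Work

Tsitsiklis and Van Roy (1997) established the asymptotic convergence of linear TD. Bhandari et al. (2018) proved finite-time robust and fast rates under Markovian sampling for the projected algorithm. Projection-free analyses based on curvature include Srikant and Ying (2019), the short inductive argument of Mitra (2024), and the high-probability bounds of Samsonov et al. (2024).

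Without using curvature, Telgarsky (2022) analyzed unprojected TD by comparison with projected iterates, and Lee and Orabona (2025) proved a robust rate in expectation by induction. The simultaneous guarantee studied here, including its stepsize and base radius, is due to Lee and Orabona (2026). Theirs is the only earlier proof of it that we know. The potential $f$ comes from Ollivier (2018) and Liu and Olshevsky (2021).

Our tools are classical. Expressing the growth of a random linear system through its direction goes back to Furstenberg (1963) and Khasminskii (1967). We handle Markov dependence by adding the expected future noise to the potential. This is the martingale approximation of Gordin (1969), in the form of the perturbed Lyapunov function method (Blankenship and Papanicolaou, 1978; Kushner and Yin, 2003). Our corrector is a stepsize-weighted analogue of a Poisson solution, and we bound it by the same geometric series as Lee and Orabona (2026). Like them, we obtain the fast rate by summing the recursion, following Polyak and Juditsky (1992).

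Related bounds for random matrix products were given by Huang et al. (2020) for independent factors and by Durmus et al. (2021) for Markovian factors with a Hurwitz mean. Our augmented mean matrix is singular, so it is not Hurwitz. Our contribution is the choice of augmented state and the observation that its log-norm yields the entire theorem.

## 3. Setting and Assumptions

Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, and logarithms are natural.

Fix a Markov reward process on a finite set $\mathcal S$, with transition matrix $P$, rewards $|r(s,s')|\le r_\infty$, and discount factor $\gamma\in[0,1)$. The feature matrix $\Phi\in\mathbb R^{|\mathcal S|\times d}$ has rows $\phi(s)^\top$, with $\|\phi(s)\|\le\phi_\infty$. We write $V_\theta:=\Phi\theta$.

**Assumption 3.1.** $P$ is irreducible and aperiodic, and $\Phi$ has rank $d$.

Let $\pi$ be the stationary distribution and $D:=\operatorname{diag}(\pi)$. The trajectory $(s_t)$ may have any initial distribution. The transitions $Z_t:=(s_t,s_{t+1})$ form a Markov chain with kernel $P_Z$ and stationary law $\pi_Z(s,s')=\pi(s)P(s,s')$. As in Lee and Orabona (2026), $\tau=\tau_{\rm mix}\ge1$ is a constant such that

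$$
\sup_z\|P_Z^k(z,\cdot)-\pi_Z\|_{\rm TV}\le4\cdot2^{-k/\tau},\qquad k\ge0. \tag{1}
$$

Such a constant exists under Assumption 3.1. We set $\mathcal F_t:=\sigma(Z_0,\dots,Z_t)$ and $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**The TD(0) update.** For $z=(s,s')$, let

$$
A_z:=\phi(s)\bigl(\phi(s)-\gamma\phi(s')\bigr)^\top,\qquad b_z:=r(s,s')\phi(s).
$$

From a fixed $\theta_0\in\mathbb R^d$, the iterates and their Polyak–Ruppert average are

$$
\theta_{t+1}=\theta_t+\eta_t(b_{Z_t}-A_{Z_t}\theta_t),\qquad
\bar\theta_T:=\frac1{S_T}\sum_{t<T}\eta_t\theta_t,\qquad S_T:=\sum_{t<T}\eta_t.
$$

**Assumption 3.2.** The stepsizes are deterministic, positive, and non-increasing, and $H:=\sum_{t\ge0}\eta_t^2<\infty$.

**Mean TD dynamics.** Let $A$ and $b$ be the means of $A_z$ and $b_z$ under $\pi_Z$. The TD fixed point solves $A\theta^*=b$, which is the system of normal equations for the projected Bellman equation. The curvature and the potential are

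$$
\omega:=(1-\gamma)\lambda_{\min}(\Phi^\top D\Phi)>0,\qquad
f(\theta):=(1-\gamma)\|V_\theta-V_{\theta^*}\|_D^2+\gamma\|V_\theta-V_{\theta^*}\|_{\rm Dir}^2,
$$

where $\|v\|_D^2:=v^\top Dv$ and $\|v\|_{\rm Dir}^2:=\frac12\sum_{s,s'}\pi_Z(s,s')(v(s)-v(s'))^2$. The function $f$ is convex and nonnegative, and $f(\theta^*)=0$.

**Lemma 3.3 (The TD potential).** *Under Assumption 3.1, $A$ is invertible. For every $\theta$, with $e=\theta-\theta^*$,*

$$
f(\theta)=e^\top Ae\le\|Ae\|^2/\omega.
$$

*Proof.* Take any $e\in\mathbb R^d$, put $v=\Phi e$, and draw $(s,s')\sim\pi_Z$. Both $s$ and $s'$ have law $\pi$, so

$$
e^\top Ae=\mathbb E[v(s)^2-\gamma v(s)v(s')]=(1-\gamma)\|v\|_D^2+\gamma\|v\|_{\rm Dir}^2\ge\omega\|e\|^2.
$$

This proves invertibility and the identity. Cauchy–Schwarz gives $\|e\|\le\|Ae\|/\omega$, and hence $e^\top Ae\le\|Ae\|^2/\omega$. ∎

**Concentration.** We use the maximal form of the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967).

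**Lemma 3.4 (Azuma–Hoeffding).** *Let $Y_t$ be $\mathcal F_t$-measurable with $|Y_t|\le\beta_t$, where the $\beta_t$ are deterministic and $\sum_t\beta_t^2\le W$ for some $W\in(0,\infty)$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
M_T:=\sum_{t=1}^T(Y_t-\mathbb E_{t-1}Y_t)\le\sqrt{2W\log(1/\delta)}\qquad\text{for all }T\ge0.
$$

*Proof.* By Hoeffding's lemma, $\exp(\lambda M_T-\frac{\lambda^2}2\sum_{t=1}^T\beta_t^2)$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, the probability that it ever exceeds $1/\delta$ is at most $\delta$. Take $\lambda=\sqrt{2\log(1/\delta)/W}$. ∎

## 4. Main Results

We first state the guarantee for general stepsizes, and then specialize it to the schedule of Lee and Orabona. Let

$$
R_{\rm base}:=\max\Bigl\{\|\theta_0-\theta^*\|,\ \|\theta^*\|,\ \frac{r_\infty}{\phi_\infty}\Bigr\}.
$$

**Theorem 4.1 (Bounded iterates and simultaneous rates).** *Suppose Assumptions 3.1 and 3.2 hold. Fix $\delta\in(0,1)$ and set*

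$$
\varepsilon:=\tau\phi_\infty^2\Bigl(200\,\eta_0+100\sqrt{2H\log(1/\delta)}\Bigr)+1254\,\tau\phi_\infty^4H. \tag{2}
$$

*Take any $\rho\ge2\exp(\varepsilon)$ and let $R_{\max}:=\rho R_{\rm base}$. With probability at least $1-\delta$, we have $\sup_{t\ge0}\|\theta_t\|\le R_{\max}$ and, for all $T\ge1$,*

$$
f(\bar\theta_T)-f(\theta^*)\le\frac{R_{\max}^2}{2}\min\Bigl\{\frac{3}{\omega S_T^2},\ \frac{\log\rho}{S_T}\Bigr\}. \tag{3}
$$

**Corollary 4.2 (Single-stepsize unprojected TD(0)).** *Suppose Assumption 3.1 holds. For any $c>0$ and $\delta\in(0,1)$, let*

$$
\eta_t=\frac1{c\,\tau\phi_\infty^2\sqrt{t+1}\,\log(t+3)},\qquad
\rho=2\exp\Bigl(\frac{200+250\sqrt{\log(1/\delta)}}{c}+\frac{3762}{c^2}\Bigr).
$$

*With probability at least $1-\delta$, we have $\sup_{t\ge0}\|\theta_t\|\le R_{\max}=\rho R_{\rm base}$ and, for all $T\ge1$,*

$$
f(\bar\theta_T)-f(\theta^*)\le\frac{R_{\max}^2}{2}\min\Bigl\{\frac{3c^2\tau^2\phi_\infty^4\log^2(T+2)}{\omega T},\ \frac{c\,\tau\phi_\infty^2\log(\rho)\log(T+2)}{\sqrt T}\Bigr\}.
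$$

*The constant $\rho>2$ depends only on $c$ and $\delta$, and $\rho\le4$ whenever $c\ge c(\delta):=400\bigl(1+\sqrt{\log(1/\delta)}\bigr)$.*

In particular, $c=c(\delta)$ gives

$$
f(\bar\theta_T)-f(\theta^*)=\widetilde{\mathcal O}\Bigl(R_{\max}^2\min\Bigl\{\frac{\tau_{\rm mix}^2\phi_\infty^4}{\omega T},\ \frac{\tau_{\rm mix}\phi_\infty^2}{\sqrt T}\Bigr\}\Bigr),
$$

where only numerical constants and logarithmic factors in $T$ and $1/\delta$ are hidden.

## 5. Comparisons

Nothing in this section is used in the proof.

| | Lee and Orabona (2026) | This paper |
|---|---|---|
| Potential | Squared norm of the error | Log-norm of an augmented state |
| Why the noise is bounded | Induction hypothesis | It is evaluated on unit vectors |
| Markov dependence | Iterate-dependent Poisson equations and Abel summation | One matrix corrector that does not involve the iterates |
| Concentration | Pinelis' inequality, for several martingales | Azuma–Hoeffding, for one scalar martingale |
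| Noise sum in the fast rate | Estimated separately | A block of the augmented state |
| Stepsize scale | $c>c_{\min}(\delta)$ | Any $c>0$, with $\rho$ growing as $c$ decreases |

**Explicit constants.** Theorem 4.1 also implies the explicit statements in the full version of Lee and Orabona (2026, Theorems 4.1 and 4.2). They take $\eta_t=a_t/(c\tau\phi_\infty^2)$, with $(a_t)$ positive and non-increasing, $a_0\le1$, and $Q:=\sum_ta_t^2<\infty$. Put

$$
y:=\frac{2304+1536\sqrt{2Q\log(k/\delta)}}{c}+\frac{2706\,Q}{c^2},
$$

where $k=2$ for their boundedness theorem and $k=8$ for their rate theorem. Their condition $c>c_{\min}(\delta)$ is equivalent to $y<1$, and their radius multiplier is $\rho_{\rm LO}=2(1-y)^{-1/2}$. A termwise comparison with (2) gives $2\varepsilon\le y$. Thus our choice $\rho=2\exp(\varepsilon)$ satisfies

$$
\rho\le2\exp(y/2)\le\rho_{\rm LO}.
$$

Their rate is $\min\{C_{\rm fast}^2/(\omega S_T^2),\,C_{\rm robust}/S_T\}$, where $C_{\rm fast}\ge2\rho_{\rm LO}R_{\rm base}$ and

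$$
C_{\rm robust}=\rho_{\rm LO}^2R_{\rm base}^2\Bigl[\tfrac12+\tau\phi_\infty^2\bigl(576\eta_0+384\sqrt{2H\log(8/\delta)}\bigr)+(672\tau+4.5)\phi_\infty^4H\Bigr].
$$

The bracket exceeds $\frac12(\log2+\varepsilon)=\frac12\log\rho$, again termwise. Both bounds in (3) are therefore at most theirs.

**Unknown mixing time.** If $\tau$ is omitted from the stepsize in Corollary 4.2 and $c\ge c(\delta)$, the computation in Section 6.3 gives $\varepsilon\le\tau\log2$. Theorem 4.1 then holds with $\rho=2^{1+\tau}$. For their own $\tau$-free schedule, Lee and Orabona report constants that are doubly exponential in $\tau$.

## 6. Proof: A Logarithmic Potential for an Augmented State

### 6.1 Growth of a Linear Recursion with Markov Noise

**Lemma 6.1 (Log-norm bound).** *Suppose (1) and Assumption 3.2 hold. Let $L>0$, let $B(z)$ be square matrices with $\|B(z)\|\le L$, and let $\bar B$ be their mean under $\pi_Z$. Suppose that $x_0$ is fixed and that the sequence*

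$$
x_{t+1}=x_t+\eta_tB(Z_t)x_t
$$

*never vanishes. Write $u_t:=x_t/\|x_t\|$. For $\delta\in(0,1)$, with probability at least $1-\delta$, for all $T\ge0$,*

$$
\log\frac{\|x_T\|}{\|x_0\|}-\sum_{t<T}\eta_t\,u_t^\top\bar Bu_t
\le32\tau L\eta_0+16\tau L\sqrt{2H\log(1/\delta)}+33\tau L^2H. \tag{4}
$$

*Proof.* **1. Take logarithms.** We have $x_{t+1}/\|x_t\|=u_t+\eta_tB(Z_t)u_t$. Expanding the squared norm and using $\log a\le a-1$ gives

$$
\log\frac{\|x_{t+1}\|}{\|x_t\|}\le\eta_t\,u_t^\top B(Z_t)u_t+\tfrac12L^2\eta_t^2. \tag{5}
$$

The same identity shows that $u_t$ is within distance $L\eta_t$ of the line spanned by $u_{t+1}$. Therefore

$$
\|u_{t+1}-u_t\|\,\|u_{t+1}+u_t\|=2\sqrt{1-\langle u_t,u_{t+1}\rangle^2}\le2L\eta_t,
$$

and so, for every matrix $C$,

$$
u_{t+1}^\top Cu_{t+1}-u_t^\top Cu_t=(u_{t+1}-u_t)^\top\tfrac{C+C^\top}{2}(u_{t+1}+u_t)\le2L\eta_t\|C\|. \tag{6}
$$

**2. Add the expected future noise.** Define

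$$
C_t:=\sum_{k\ge t}\eta_k\,\mathbb E_t[B(Z_k)-\bar B],\qquad Y_t:=u_t^\top C_tu_t.
$$

Both are $\mathcal F_t$-measurable. By the Markov property and (1), $\|\mathbb E_t[B(Z_k)-\bar B]\|\le8L\,2^{-(k-t)/\tau}$. The stepsizes are non-increasing, and $1-2^{-1/\tau}\ge1/(2\tau)$ for $\tau\ge1$. Hence the series converges uniformly, and

$$
|Y_t|\le\|C_t\|\le16\tau L\eta_t. \tag{7}
$$

The tower property gives $\eta_t(B(Z_t)-\bar B)=C_t-\mathbb E_tC_{t+1}$. Applying (6) with $C=C_{t+1}$, and then (7), we obtain

$$
\eta_t\,u_t^\top(B(Z_t)-\bar B)u_t=Y_t-\mathbb E_t[u_t^\top C_{t+1}u_t]\le Y_t-\mathbb E_tY_{t+1}+32\tau L^2\eta_t^2. \tag{8}
$$

**3. Sum.** Insert (8) into (5) and sum over $t<T$. The left side of (4) is at most

$$
Y_0-Y_T+\sum_{t=1}^T(Y_t-\mathbb E_{t-1}Y_t)+33\tau L^2H.
$$

By (7), $Y_0-Y_T\le32\tau L\eta_0$. By (7) and Lemma 3.4, with probability at least $1-\delta$, the martingale sum is at most $16\tau L\sqrt{2H\log(1/\delta)}$ for all $T$. ∎

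### 6.2 Proof of Theorem 4.1

Write $R:=R_{\rm base}$. If $R=0$, then the rewards, $\theta^*$, and all iterates are zero, and the claim is trivial. Assume $R>0$.

**1. Augment the state.** Let $e_t:=\theta_t-\theta^*$ and $\xi_z:=b_z-A_z\theta^*$, so that $\xi_z$ has mean zero under $\pi_Z$. The TD update reads

$$
e_{t+1}=e_t+\eta_t(\xi_{Z_t}-A_{Z_t}e_t).
$$

Define the accumulated noise by $n_0:=0$ and

$$
n_{t+1}:=n_t+\eta_t\bigl(\xi_{Z_t}+(A-A_{Z_t})e_t\bigr).
$$

Subtracting the two recursions and summing gives

$$
S_T\,A(\bar\theta_T-\theta^*)=e_0-e_T+n_T. \tag{9}
$$

Together, the recursions take the form $x_{t+1}=x_t+\eta_tB(Z_t)x_t$ in $\mathbb R^{2d+1}$, with

$$
x_t:=\begin{pmatrix}e_t\\ n_t\\ R\end{pmatrix},\qquad
B(z):=\begin{pmatrix}-A_z&0&\xi_z/R\\ A-A_z&0&\xi_z/R\\ 0&0&0\end{pmatrix},\qquad
\bar B=\begin{pmatrix}-A&0&0\\0&0&0\\0&0&0\end{pmatrix}.
$$

**2. Apply the log-norm bound.** We have

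$$
\|A_z\|\le2\phi_\infty^2,\qquad\|A-A_z\|\le4\phi_\infty^2,\qquad\|\xi_z\|\le r_\infty\phi_\infty+2\phi_\infty^2\|\theta^*\|\le3\phi_\infty^2R.
$$

Summing the squared norms of the blocks gives $\|B(z)\|^2\le(4+16+9+9)\phi_\infty^4$. We may thus take $L=\sqrt{38}\,\phi_\infty^2\le6.25\,\phi_\infty^2$, for which the right side of (4) is at most $\varepsilon$.

Moreover, $\|x_t\|\ge R>0$ and $\|x_0\|\le\sqrt2R$. Lemma 3.3 gives $u_t^\top\bar Bu_t=-f(\theta_t)/\|x_t\|^2$. By Lemma 6.1, with probability at least $1-\delta$, for all $T\ge0$,

$$
\boxed{\ \log\frac{\|x_T\|}{R}+\sum_{t<T}\eta_t\frac{f(\theta_t)}{\|x_t\|^2}\ \le\ \varepsilon+\log\sqrt2\ \le\ \log\frac{\rho}{\sqrt2}\ } \tag{10}
$$

**3. Read off the three guarantees.** Work on this event. Both terms on the left of (10) are nonnegative, so each is at most $\log(\rho/\sqrt2)$.

*Bounded iterates.* The first term gives $\|x_T\|^2\le R_{\max}^2/2$ for every $T$. Hence

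$$
\|\theta_T\|\le\|e_T\|+R\le\sqrt2\,\|x_T\|\le R_{\max}.
$$

*Robust rate.* Convexity of $f$, the bound on $\|x_t\|^2$, and the second term give

$$
S_Tf(\bar\theta_T)\le\sum_{t<T}\eta_tf(\theta_t)\le\frac{R_{\max}^2}{2}\log\rho.
$$

*Fast rate.* Lemma 3.3 and (9) give

$$
\omega S_T^2f(\bar\theta_T)\le\bigl(R+\|e_T\|+\|n_T\|\bigr)^2\le3\|x_T\|^2\le\frac32R_{\max}^2.
$$

Since $f(\theta^*)=0$, this proves (3). ∎

### 6.3 Proof of Corollary 4.2

Let $a_t:=1/(\sqrt{t+1}\log(t+3))$. This sequence decreases, $a_0\le1$, and

$$
\sum_{t\ge0}a_t^2\le1+\frac12+\int_2^\infty\frac{dx}{x\log^2x}\le3.
$$

Thus $\tau\phi_\infty^2\eta_0\le1/c$ and $\tau^2\phi_\infty^4H\le3/c^2$. Since $\tau\ge1$, substitution in (2) yields

$$
\varepsilon\le\frac{200+250\sqrt{\log(1/\delta)}}{c}+\frac{3762}{c^2}.
$$

The stated $\rho$ is therefore admissible in Theorem 4.1. For $c\ge c(\delta)$, the right side is at most $5/8+3762/400^2<\log2$, so $\rho\le4$. Finally, substitute

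$$
S_T\ge T\eta_{T-1}=\frac{\sqrt T}{c\,\tau\phi_\infty^2\log(T+2)}
$$

into (3). ∎
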